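# Convergence Rates of the Markovian Kaczmarz Algorithm and PageRank Computation with Unknown Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the Kaczmarz algorithm with equations selected by a Markov chain, which You, Tempo and Qiu proposed for distributed PageRank computation. For every nonsingular linear system, every reversible irreducible chain and all stepsizes up to the projection step, we give a closed-form quantity that is within a factor of two of the worst-case mean-square time constant. The upper bound extends to nonreversible chains through their reversibilization. For PageRank with a Metropolis surfer on a graph of bounded degree, the time constant has the order of the *sum* of the i.i.d. time constant and a hitting time.

We then show that the original algorithm for unknown network size does not converge exponentially. We give a variant that does, almost surely and in every $L^p$, under any irreducible chain. For the Metropolis surfer on undirected graphs of bounded degree, with a fixed teleportation parameter, no local algorithm has an exponent of better order on both a given graph and its one-page extensions.

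**Index Terms**—PageRank, distributed computation, Kaczmarz algorithm, Markovian randomization, hitting times.

## I. Introduction

PageRank ranks the nodes of a network by the solution of a sparse linear system. In a large network, it is desirable that each page works only with its own equation, and that no page needs the network size $N$. Sampling pages independently requires global access to the network. It is therefore natural to let a random surfer decide which page updates next.

You, Tempo and Qiu [1] developed this idea into a Kaczmarz algorithm with Markovian randomization. When $N$ is known, they prove exponential convergence almost surely and in $L^p$ for $1\le p\le2$, at an unspecified rate [1, Theorem 1]. When $N$ is unknown, they replace $1/N$ by a visit frequency and state convergence without a rate [1, Theorem 2]. This leaves two questions. How fast is the Markovian algorithm? Can it remain exponentially fast when $N$ is unknown?

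Under i.i.d. sampling, the Kaczmarz rate is governed by a scaled condition number [2], [3]. In that setting, Dai and Freris [4] obtained exponential convergence without knowledge of $N$ by rescaling the PageRank vector. Other exponentially convergent PageRank schemes appear in [5], [6]. Under Markovian sampling, the general bounds for coordinate and incremental gradient methods multiply a condition number by a mixing or hitting time [7]–[9]. An additive hitting-time term was recently obtained by Peng [10] for Q-learning, which rests on a contraction in the maximum norm. Kaczmarz projections have no such property.

The contributions of this paper are as follows.

1. We determine the worst-case mean-square time constant within a factor of two, for every nonsingular system and every reversible irreducible chain (Theorem 1). We know of no earlier characterization of this kind.
2. When each equation involves only neighboring nodes, we show that the hitting time enters additively (Theorem 2). For the stepsize of [1] and the symmetric Metropolis surfer, this gives the rate up to universal constants on every connected graph (Corollary 1).
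3. We prove that the error of the unknown-size algorithm of [1] is almost surely not $O(k^{-1/2})$, and we give an exponentially convergent replacement (Theorem 3). Its exponent has the optimal order for the Metropolis surfer on undirected graphs, when the maximum degree and the teleportation parameter are fixed (Theorem 4).

Section II describes the setting. Section III analyzes general linear systems, and Section IV treats PageRank. Section V concludes, and two lemmas are proved in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\circ$ is the entrywise product, and $\preceq$ is the positive semidefinite order. A subscript on $\mathbb E$ or $\mathbb P$ gives the initial state or initial law of the chain.

## II. PageRank and the Markovian Kaczmarz Algorithm

### A. The PageRank Problem

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $N\ge2$ pages, without self-loops, in which every out-degree $D_j$ is positive. Put $W_{ij}=1/D_j$ if $(j,i)\in\mathcal E$, and $W_{ij}=0$ otherwise. Given the teleportation parameter $m\in(0,1)$, the PageRank is the probability vector $x$ that solves
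$$Hx=\frac mN\mathbf 1,\qquad H=I-(1-m)W. \tag{1}$$
The rows of this matrix satisfy $1\le\|H_i\|^2\le N$. Its least singular value $\sigma$ is at most $m$, because $H^T\mathbf 1=m\mathbf 1$.

Two pages are *neighbors* if a link joins them in either direction. Let $d_i$ be the number of neighbors of page $i$, and let $\Delta=\max_i d_i$. We call $\mathcal G$ *undirected* if all links are mutual.

### B. The Incremental Algorithm

More generally, let $Hx=y$ be a consistent system, where $H\in\mathbb R^{N\times n}$ has rank $n$ and nonzero rows $H_i$. Fix stepsizes $0<\eta_i\le\|H_i\|^{-2}$. At time $k\ge1$, the active node $i=s(k)$ performs
$$x(k)=x(k-1)+\eta_iH_i^T\big(y_i-H_ix(k-1)\big). \tag{2}$$
The error $e(k)=x(k)-x$ satisfies
$$e(k)=\Phi_ke(0),\qquad \Phi_k=B_{s(k)}\cdots B_{s(1)},\qquad B_i=I-\eta_iH_i^TH_i .$$
Since $0\preceq B_i\preceq I$, its norm never increases. Up to a shift of the time index, the known-size algorithm of [1] is (2) applied to (1) with $\eta_i=1/N$.

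### C. Randomization of $s(k)$

Throughout, $s(k)$ is an irreducible Markov chain on $\{1,\dots,N\}$ with transition matrix $P$ and stationary law $\pi$. Its *reversibilization* is
$$\widetilde P_{ij}=\tfrac12\big(P_{ij}+\pi_jP_{ji}/\pi_i\big),$$
which equals $P$ when $P$ is reversible.

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge-1$ be the eigenvalues of $\widetilde P$. Let $\phi_1=\mathbf 1,\phi_2,\dots,\phi_N$ be corresponding eigenvectors, orthonormal in $\ell^2(\pi)$. Define
$$G=\sum_{q\ge2}\frac{\phi_q\phi_q^T}{1-\lambda_q},\qquad 
\Gamma=\sum_{q\ge2}\frac{\lambda_q\,\phi_q\phi_q^T}{1-\lambda_q},\qquad 
\tau=\max\Big\{0,\frac{\lambda_2}{1-\lambda_2}\Big\},\qquad t_{\rm h}=\max_jG_{jj}.$$
As $\sum_q\phi_q\phi_q^T=\operatorname{diag}(1/\pi_i)$, we have $\Gamma_{ij}=G_{ij}+1-\delta_{ij}/\pi_i$. Averaging the diagonal of $G$ against $\pi$ gives
$$t_{\rm h}\ge\sum_{q\ge2}\frac1{1-\lambda_q}\ge\max\Big\{\tau,\frac{N-1}2\Big\}. \tag{3}$$

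The Dirichlet form is
$$\mathcal D(f,f')=\sum_{i<j}\pi_i\widetilde P_{ij}\big(f(i)-f(j)\big)\big(f'(i)-f'(j)\big),$$
and $\mathcal D(f)=\mathcal D(f,f)$. For vector-valued functions it is summed over coordinates. Write $\bar f=\sum_i\pi_if(i)$, and let $g_i$ be the $i$th column of $G$. The eigenvector expansion gives
$$\bar g_i=0,\qquad \mathcal D(f,g_i)=f(i)-\bar f,\qquad \mathcal D(g_i,g_j)=G_{ij}. \tag{4}$$

We also use the following standard facts about the hitting times $T_j=\min\{k\ge0:s(k)=j\}$ of a reversible chain [11, Chapters 2–3].

- $\mathbb E_\pi T_j=G_{jj}$ and $\mathbb E_iT_j=G_{jj}-G_{ij}$. Thus $t_{\rm h}$ is the largest mean hitting time from stationarity.
- The commute time $\mathbb E_iT_j+\mathbb E_jT_i$ equals the effective resistance for the conductances $\pi_iP_{ij}$. In particular, it is at most $1/(\pi_iP_{ij})$.

**Definition 1 (Metropolis Surfer).** Suppose that the neighbor graph of $\mathcal G$ is connected. Let $P^M$ be the stochastic matrix whose off-diagonal entries are $1/(1+\max\{d_i,d_j\})$ for neighbors and zero otherwise. For $\omega\in[0,1]$, the Metropolis surfer has transition matrix $P=(1-\omega)P^M+\omega\mathbf 1\mathbf 1^T/N$.

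This matrix is symmetric, so $\pi$ is uniform. On undirected graphs it is the chain of [1, Definition 1]. On directed graphs, the chain of [1] follows links only forward. That chain is covered by our statements for general irreducible $P$.

## III. Convergence Rate of the Incremental Algorithm

### A. Convergence Analysis

Let
$$\Lambda=\operatorname{diag}\Big(\frac1{\pi_i\eta_i}\Big),\qquad S=\Lambda+\Gamma\circ(HH^T).$$
For $q\ge 2$ we have $-\frac12\le\lambda_q/(1-\lambda_q)\le\tau$. Hence $\Gamma$ lies between $-\frac12\operatorname{diag}(1/\pi_i)$ and $\tau\operatorname{diag}(1/\pi_i)$ in the semidefinite order. The Schur product theorem and $\eta_i\|H_i\|^2\le1$ then give
$$\tfrac12\Lambda\preceq S\preceq(1+\tau)\Lambda. \tag{5}$$
We may therefore define
$$\Theta=\frac1{\lambda_{\min}(H^TS^{-1}H)},\qquad \Theta_0=\frac1{\lambda_{\min}(H^T\Lambda^{-1}H)}. \tag{6}$$
Here $\Theta_0$ is the value of $\Theta$ under i.i.d. sampling from $\pi$, for which $\Gamma=0$. For square $H$,
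$$\Theta=\|H^{-1}SH^{-T}\|=\max_{c\ne0}\frac{c^TSc}{\|H^Tc\|^2}. \tag{7}$$

The worst-case mean-square factor of the algorithm is
$$\rho=\limsup_{k\to\infty}\Big(\max_i\max_{\|e(0)\|=1}\mathbb E_i\|e(k)\|^2\Big)^{1/k},$$
and its *time constant* is $1/(1-\rho)$.

**Theorem 1 (Rate Under Markovian Randomization).** Algorithm (2) has the following properties.

(a) For every irreducible $P$, every $i$ and $e(0)$, and all $k\ge1$,
$$\mathbb E_i\|e(k)\|^2\le2\sqrt{\frac n{\pi_i}}\Big(1-\frac1{\Theta+\tau}\Big)^{k-1}\|e(0)\|^2 .$$

(b) If $P$ is reversible, there are a node $i$ and a unit vector $e(0)$ such that, for all $k\ge1$,
$$\big(\mathbb E_i\|e(k)\|\big)^2\ge\max\{0,1-2/\Theta\}^k .$$

(c) If $H$ is square, then $\Theta\ge1+t_{\rm h}\ge1+\tau$. If in addition $P$ is reversible, then
$$\boxed{\ \frac\Theta2\le\frac1{1-\rho}\le2\Theta .\ }$$

**Remark 1 (Two Special Cases).** Take i.i.d. sampling with $\pi_i\propto\|H_i\|^2$ and $\eta_i=\|H_i\|^{-2}$. Then $\tau=0$ and $\Theta=\|H\|_F^2/\sigma_{\min}(H)^2$, so (a) has the rate of Strohmer and Vershynin [2].

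If instead $H=I$ and $\eta_i=1$, a coordinate of the error survives until its node is visited, and $\Theta=1+t_{\rm h}$. Lemma 2 below then becomes a comparison of stationary and quasi-stationary hitting times, of the kind due to Aldous and Brown [12].

The proof uses vector fields $v=(v_1,\dots,v_N)$ with $v_i\in\mathbb R^n$, and the inner product $\langle v,w\rangle=\sum_i\pi_iv_i^Tw_i$. Set $(Pv)_i=\sum_jP_{ij}v_j$ and $(Bv)_i=B_iv_i$. When all $\eta_i<\|H_i\|^{-2}$, the operator $B$ is invertible, and we define
$$\beta=\max_{v\ne0}\frac{\langle v,Pv\rangle}{\langle v,B^{-1}v\rangle}>0. \tag{8}$$
This number is unchanged when $P$ is replaced by $\widetilde P$. The next two lemmas assume these strict inequalities and are proved in the Appendix.

**Lemma 1 (Control of the Second Moment).** For every irreducible $P$ and $k\ge1$,
$$\|\mathbb E_i[\Phi_k^T\Phi_k]\|\le2\sqrt{n/\pi_i}\;\beta^{k-1}.$$
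If $P$ is reversible, there are a node $i$ and a unit vector $u$ with $\mathbb E_i\|\Phi_ku\|\ge\beta^k$ for all $k$.

**Lemma 2 (Evaluation of $\beta$).** We have $\beta<1$ and
$$\Theta-\tfrac12\le\frac1{1-\beta}\le\Theta+\tau .$$

*Proof of Theorem 1:* Suppose first that all $\eta_i<\|H_i\|^{-2}$. Part (a) follows from the two lemmas. Part (b) also follows, because
$$\frac1{1-\beta^2}=\frac1{2(1-\beta)}+\frac1{2(1+\beta)}\ge\frac\Theta2 .$$
For general stepsizes, replace $\eta_i$ by $\theta\eta_i$ and let $\theta\uparrow1$. By (5), $\Theta$ is continuous in this limit, as are the moments at each fixed $k$. In (b), pass to a subsequence along which the node is constant and the unit vector converges.

For (c), take $c$ in (7) to be the $j$th coordinate vector. This gives
$$\Theta\ge\frac1{\pi_j\eta_j\|H_j\|^2}+\Gamma_{jj}\ge G_{jj}+1 .$$
The remaining claims follow from (3), (a) and (b). ∎

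For square $H$ and any irreducible $P$, parts (a) and (c) imply that, for all $k\ge0$,
$$\mathbb E_i\|e(k)\|^2\le C\exp\!\Big(-\frac k{2\Theta}\Big)\|e(0)\|^2,\qquad C=4\sqrt{N/\pi_{\min}} . \tag{9}$$

### B. Equations with Local Interactions

By (5), $\Theta\le(1+\tau)\Theta_0$. This multiplicative estimate can be far from the truth when the chain moves on the graph that defines the equations.

**Theorem 2 (Additive Dependence on the Hitting Time).** Let $H$ be square, and suppose that $\widetilde P_{il}>0$ whenever $i\ne l$ and $H_{il}\ne0$. Then
$$\max\{\Theta_0/2,\ t_{\rm h}\}\le\Theta\le(1+2\chi)\Theta_0+2t_{\rm h},\qquad 
\chi=\max_i\ \eta_i\sum_{l\ne i}\frac{H_{il}^2}{\widetilde P_{il}}, \tag{10}$$
where terms with $H_{il}=0$ are omitted. For the PageRank matrix (1), the bound also holds with $\chi$ replaced by
$$\chi'=\max_{(l,i)\in\mathcal E}\ \eta_l/\widetilde P_{li}.$$

*Proof:* The lower bound follows from (5) and Theorem 1(c).

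For the upper bound, $\Gamma\preceq G$ gives $S\preceq\Lambda+G\circ(HH^T)$. By (4),
$$c^T\big(G\circ(HH^T)\big)c=\sum_l\mathcal D\Big(\sum_ic_iH_{il}g_i\Big)=\sum_l\mathcal D\big((H^Tc)_l\,g_l+f_l\big),$$
where $f_l=\sum_{i\ne l}c_iH_{il}(g_i-g_l)$. Apply (4) again, followed by the Cauchy–Schwarz inequality over the edges at $l$:
$$\mathcal D(f_l)=\sum_{i\ne l}c_iH_{il}\big(f_l(i)-f_l(l)\big)\le\Big(\sum_{i\ne l}\frac{c_i^2H_{il}^2}{\pi_i\widetilde P_{il}}\Big)^{1/2}\mathcal D(f_l)^{1/2}.$$
Thus $\sum_l\mathcal D(f_l)\le c^TQc$, where $Q$ is diagonal with $Q_{ii}=\sum_{l\ne i}H_{il}^2/(\pi_i\widetilde P_{il})$. Since $\mathcal D(g_l)\le t_{\rm h}$,
$$c^TSc\le c^T\Lambda c+2t_{\rm h}\|H^Tc\|^2+2c^TQc .$$
By (7),
$$\Theta\le\Theta_0+2t_{\rm h}+2\|H^{-1}QH^{-T}\|.$$
As $Q\preceq\chi\Lambda$, this proves (10).

For the PageRank matrix, put $A=(1-m)W$. Reversibility of $\widetilde P$ gives
$$Q_{ii}=\sum_l\frac{A_{il}^2}{\pi_l\widetilde P_{li}}\le\chi'(A\Lambda A^T)_{ii}.$$
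Moreover, $H^{-1}=\sum_{r\ge0}A^r$, so $0\le H^{-1}A\le H^{-1}$ entrywise. It follows that, entrywise,
$$0\le H^{-1}QH^{-T}\le\chi'H^{-1}A\Lambda A^TH^{-T}\le\chi'H^{-1}\Lambda H^{-T}.$$
The spectral norm is monotone on nonnegative matrices, so $\|H^{-1}QH^{-T}\|\le\chi'\Theta_0$. ∎

### C. Relations to the State-of-the-art

The theory of Markov jump linear systems expresses $\rho$ as the spectral radius of an operator of order $Nn^2$ [13]. That expression does not show how the chain and the equations interact. Theorem 1 shows that, for square systems and reversible chains, the matrix $\Gamma\circ(HH^T)$ captures this interaction within a factor of two.

For square $H$, iteration (2) is coordinate descent on a dual quadratic, so the mixing-time bounds of [7] apply. They are upper bounds of multiplicative type. The mixing-free rate in [8, Theorem 3] needs every summand to be strongly convex, which fails for a single squared residual when $n\ge2$.

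Our results do not make Kaczmarz iterations the fastest PageRank method as $m\to0$. Under uniform i.i.d. sampling, the scheme of [5] has time constant $N/m$, whereas the time constants below grow at least like $N/m^2$. The optimality statement in Section IV-C concerns fixed $m$, such as the customary $0.15$.

## IV. Distributed Computation of PageRank

In this section, $H$ is the matrix in (1).

### A. Known Network Size

**Corollary 1 (Rate with Known Network Size).** For the Metropolis surfer with any $\omega\in[0,1]$ and the stepsize $\eta_i=1/N$,
$$\frac{N^2}{4\sigma^2}\le\frac1{1-\rho}\le\frac{34N^2}{\sigma^2}.$$

*Proof:* Here $\Theta_0=N^2/\sigma^2$. Also $\chi'\le1$, because $P_{li}\ge1/N$ for neighbors.

We bound $t_{\rm h}$ by the argument of [14]. Let $\omega=0$. The commute time between neighbors $i,j$ is at most $N(1+d_i+d_j)$. The degrees along a shortest path sum to at most $3N$, so $t_{\rm h}\le7N^2$.

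For general $\omega$, each $1-\lambda_q$ with $q\ge2$ becomes $(1-\omega)(1-\lambda_q)+\omega$. Convexity of the reciprocal gives $t_{\rm h}\le7(1-\omega)N^2+\omega(N-1)\le7N^2$.

Since $\sigma<1$, Theorem 2 yields $\Theta_0/2\le\Theta\le17\Theta_0$. Now apply Theorem 1(c). ∎

With this stepsize, neither the mixing time of the surfer nor the parameter $\omega$ affects the order of the rate.

### B. Unknown Network Size

The unknown-size algorithm of [1] is
$$x(k+1)=x(k)+\alpha(k)H_{s(k)}^T\big(m\alpha(k)-H_{s(k)}x(k)\big), \tag{11}$$
where $\alpha(k)$ is the fraction of the times $0,\dots,k$ at which page $s(k)$ was active. A remark in [1] suggests that its convergence eventually becomes exponential. The fluctuations of $\alpha(k)$ prevent this.

**Proposition 1 (Visit Frequencies Are Too Noisy).** Let $P$ be irreducible with $P_{jj}>0$ for some $j$, as is the case in [1]. Then (11) satisfies, with probability one,
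$$\limsup_{k\to\infty}\sqrt k\,\|x(k)-x\|=\infty .$$

*Proof:* Let $k_r$ be the time of the $r$th visit to $j$. Then $\alpha(k_r)=r/(k_r+1)\to\pi_j>0$. At $k=k_r$,
$$e(k+1)-e(k)=\alpha(k)H_j^T\big(m(\alpha(k)-1/N)-H_je(k)\big).$$
Hence, for a constant $c$ and all large $r$,
$$|\alpha(k_r)-1/N|\le c\big(\|e(k_r)\|+\|e(k_r+1)\|\big).$$

If $\pi_j\ne1/N$, the left side has a positive limit, and the claim follows. Otherwise, the gaps $k_{r+1}-k_r$ are i.i.d. with mean $N$ and finite variance. The variance is positive because $0<P_{jj}<1$. The law of the iterated logarithm then gives $\limsup_r\sqrt{k_r}\,|\alpha(k_r)-1/N|=\infty$. ∎

To remove this noise, we follow [4] and solve $Hz=m\mathbf 1$ for the scaled vector $z=Nx$. We use the projection stepsize, which is known locally, and recover the scale by counting distinct pages.

> **Algorithm 1: PageRank with unknown network size**
>
> - *Initialization.* Every page $j$ is unmarked and sets $z_j=0$ and $n_j=1$. The surfer carries a counter $\nu=0$.
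> - *Update at time $k\ge1$, with $i=s(k)$.* If page $i$ is unmarked, mark it and increase $\nu$ by one. Then set $n_i=\nu$ and
> $$z\leftarrow z+\|H_i\|^{-2}H_i^T(m-H_iz).$$
> - *Output.* Page $j$ reports $x_j(k)=z_j(k)/n_j(k)$.

As in [1], an update involves only the active page and the pages linking to it, and the surfer carries one integer.

**Theorem 3 (Convergence with Unknown Network Size).** Let $P$ be any irreducible chain. Let $\Theta$ and $\Theta_0$ be given by (6) with $\eta_i=\|H_i\|^{-2}$, and let $C$ be as in (9). From any initial page, Algorithm 1 has the following properties.

(a) For every $p\ge2$ and $k\ge0$,
$$\mathbb E\|x(k)-x\|^p\le28\,CN^3(3N)^{p-2}\exp\!\Big(-\frac k{4\Theta}\Big).$$

(b) With probability one, all $n_j(k)$ equal $N$ after a finite time, and
$$\limsup_{k\to\infty}\frac1k\log\|x(k)-x\|\le-\frac1{4\Theta}.$$

(c) $\Theta$ is at most its value for the stepsize $1/N$. For the Metropolis surfer with $\omega=0$,
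$$\max\{\Theta_0/2,\ t_{\rm h}\}\le\Theta\le(2\Delta+3)\Theta_0+2t_{\rm h}.$$
If in addition $\mathcal G$ is undirected, then
$$\max\Big\{\frac N{2m^2},\ t_{\rm h}\Big\}\le\Theta\le\frac{\kappa N}{m^2}+2t_{\rm h}, \tag{12}$$
with $\kappa=2(\Delta+1)^3$. For regular undirected graphs of any degree, one may take $\kappa=6$.

*Proof:* (a) Consider (2) with a unit initial error orthogonal to every row except $H_j$. This error stays unchanged until page $j$ is activated. By (9),
$$\mathbb P_i\{s(1)\ne j,\dots,s(k)\ne j\}\le C\exp(-k/(2\Theta)).$$

Let $\Omega_k$ be the event that all $n_j(k)$ equal $N$. It occurs if every page is activated by time $\lfloor k/2\rfloor$, and again between that time and $k$. A union bound and $\Theta\ge1$ give
$$\mathbb P(\Omega_k^c)\le2NC\exp\!\Big(-\frac{\lfloor k/2\rfloor}{2\Theta}\Big)\le3NC\exp\!\Big(-\frac k{4\Theta}\Big).$$

On $\Omega_k$ we have $x(k)-x=(z(k)-z)/N$. By (9), the mean square of the right side is at most $C\exp(-k/(2\Theta))$. On every trajectory, $\|z(k)-z\|\le\|z\|\le N$, so $\|x(k)-x\|\le3N$. Splitting according to $\Omega_k$ proves the case $p=2$. The bound $3N$ then gives all $p>2$.

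(b) By irreducibility, $\Omega_k$ holds for all large $k$ almost surely. By (9), Markov's inequality and the Borel–Cantelli lemma, almost surely $\|z(k)-z\|^2\le k^2\exp(-k/(2\Theta))$ for all large $k$.

(c) Since $\|H_i\|^{-2}\ge1/N$, the matrix $S$ is no larger than it is for the stepsize $1/N$. The same therefore holds for $\Theta$. For the Metropolis surfer, $P_{il}\ge1/(\Delta+1)$ for neighbors, so Theorem 2 applies with $\chi\le\Delta+1$.

Now let $\mathcal G$ be undirected and $D=\operatorname{diag}(d_i)$. The matrix $D^{-1/2}HD^{1/2}$ is symmetric with least eigenvalue $m$. Hence $m/\sqrt\Delta\le\sigma\le m$. Together with $1\le\|H_i\|^2\le\Delta+1$, this gives
$$N/m^2\le\Theta_0\le\Delta(\Delta+1)N/m^2,$$
and (12) follows.

If $\mathcal G$ is also $d$-regular, put $a=1-m$. Then $\sigma=m$ and $\|H_i\|^2=1+a^2/d\le2$, so $\Theta_0\le2N/m^2$. Also $\chi=a^2(d+1)/(d+a^2)\le1$. Thus (10) gives $\kappa=6$. ∎

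**Example 1.** For the Metropolis surfer with $\omega=0$, the standard orders of $t_{\rm h}$ and $\tau$ on tori [11] give the following orders of magnitude.

| Graph | $\Theta$ for [1], $N$ known | Estimate $(1+\tau)\Theta_0$ for Algorithm 1 | $\Theta$ for Algorithm 1 |
|---|---|---|---|
| Cycle | $N^2/m^2$ | $N^3/m^2$ | $N/m^2+N^2$ |
| Two-dimensional torus | $N^2/m^2$ | $N^2/m^2$ | $N/m^2+N\log N$ |
| Three-dimensional torus | $N^2/m^2$ | $N^{5/3}/m^2$ | $N/m^2$ |

### C. A Lower Bound for All Local Algorithms

Call an algorithm *local* if it obeys the following rules.

- The initial state of a page depends only on its label and its incident links. The surfer starts with a fixed message.
- At time $k$, the message and the states of $s(k)$ and its neighbors are replaced by an arbitrary, possibly randomized, function of these data.
- The estimate of each page is a function of its own state.

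Memory and message length are unrestricted. Both (11) and Algorithm 1 are local.

**Theorem 4 (Necessity of the Hitting Time).** Let $\mathcal G$ be connected and undirected with $N>9(\Delta+1)^2$. Let $t_{\rm h}$ refer to its Metropolis surfer with $\omega=0$. There are an initial page and a graph $\mathcal G'$, obtained by attaching one leaf to $\mathcal G$, with the following property. For every local algorithm driven by the Metropolis surfer with $\omega=0$, and every $k$, the expected $\ell_1$ error on at least one of the two graphs is at least
$$\frac m{2N(N+1)}\Big(1-\frac{4(\Delta+1)^2}{t_{\rm h}}\Big)^k .$$

*Proof:* The base of the power is positive by (3). Choose $j$ with $G_{jj}=t_{\rm h}$, and attach the leaf to $j$. Let $U$ consist of $j$ and its neighbors in $\mathcal G$.

The two transition matrices agree on the rows indexed by $\mathcal V\setminus U$. We can therefore couple the executions so that all pages in $\mathcal V\setminus\{j\}$ give the same estimates as long as the surfer has avoided $U$.

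For $i\in\mathcal V\setminus U$, the row $H_i$ is the same in both graphs. It is supported on $\mathcal V\setminus\{j\}$, and its entries have modulus at most one. Its right-hand sides in (1) are $m/N$ and $m/(N+1)$. Hence the two PageRank vectors, restricted to $\mathcal V\setminus\{j\}$, are at $\ell_1$ distance at least $m/(N(N+1))$. While $U$ is avoided, the two errors sum to at least this amount.

It remains to bound the probability of avoiding $U$. Let $\mu$ be the largest eigenvalue of $P$ restricted to $\mathcal V\setminus U$, and start at a maximum of a corresponding nonnegative eigenvector. The surfer then avoids $U$ for $k$ steps with probability at least $\mu^k$. For every nonzero $f$ vanishing on $U$,
$$1-\mu\le\frac{\mathcal D(f)}{\sum_i\pi_if(i)^2}.$$
Put $b=N(\Delta+1)$. The commute-time bound gives $\mathbb E_iT_j\le b$ for $i\in U$. There are two cases.

If $t_{\rm h}\ge2b$, take $f(i)=\max\{0,\mathbb E_iT_j-b\}$. The function $i\mapsto\mathbb E_iT_j$ has mean $t_{\rm h}$ and Dirichlet form $t_{\rm h}$. Hence $\bar f\ge t_{\rm h}/2$ and $\mathcal D(f)\le t_{\rm h}$, so $1-\mu\le4/t_{\rm h}$.

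If $t_{\rm h}<2b$, take the indicator of $\mathcal V\setminus U$. Then
$$1-\mu\le\frac{|U|/N}{1-|U|/N}\le\frac{2(\Delta+1)}N\le\frac{4(\Delta+1)^2}{t_{\rm h}}.$$
Either case gives the claim. ∎

**Remark 2 (Optimal Order of the Exponent).** Fix $m$ and $\Delta$. By (3) and (12), Algorithm 1 has $\Theta=O(t_{\rm h})$ on $\mathcal G$. Commute times in $\mathcal G$ are at most $4t_{\rm h}$. Attaching a leaf changes the old edge resistances by bounded factors and adds one edge of resistance $O(N)$. Hence $\Theta=O(t_{\rm h})$ on $\mathcal G'$ as well. Algorithm 1 therefore attains the exponent in Theorem 4 on both graphs, up to a factor depending only on $m$ and $\Delta$.

## V. Conclusion

For nonsingular systems and reversible chains, the quantity $\Theta$ determines the worst-case mean-square time constant of the Markovian Kaczmarz algorithm within a factor of two. For PageRank, it gives an explicit exponential rate without knowledge of the network size, under any irreducible surfer.

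The lower bound in Theorem 1 concerns the worst initial error and needs reversibility. A matching characterization for nonreversible chains remains open. We have not treated the temporal networks of [1].

## Appendix

### A. Proof of Lemma 1

Consider fields $Y=(Y_1,\dots,Y_N)$ of complex $n\times n$ matrices, with inner product $\langle Y,Z\rangle=\sum_i\pi_i\operatorname{tr}(Y_i^*Z_i)$ and norm $\|\cdot\|_\pi$. Let $P$ act as on vector fields, and define
$$(\mathcal RY)_i=B_i^{1/2}Y_iB_i^{1/2},\qquad \mathcal T=\mathcal RP\mathcal R .$$
Both $P$ and $\mathcal R$ are contractions, and $\mathcal R$ is self-adjoint. Writing $I$ for the constant identity field, the Markov property gives
$$\mathbb E_i[\Phi_k^T\Phi_k]=\big((P\mathcal R^2)^kI\big)_i=\big(P\mathcal R\,\mathcal T^{k-1}\mathcal RI\big)_i . \tag{13}$$

Let $X=\mathcal RY$. Applying (8) to the real and imaginary parts of each column of $X$, we obtain
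$$\operatorname{Re}\langle Y,\mathcal TY\rangle=\operatorname{Re}\langle X,PX\rangle\le\beta\sum_i\pi_i\|B_i^{-1/2}X_i\|_F^2=\beta\sum_i\pi_i\|Y_iB_i^{1/2}\|_F^2\le\beta\|Y\|_\pi^2 . \tag{14}$$

Next we replace the real part by the modulus. Write $|Y_i|=(Y_i^*Y_i)^{1/2}$. For every complex $\zeta$ with $|\zeta|=1$, the singular value decomposition shows that
$$M_i(\zeta)=\begin{pmatrix}|Y_i^*|&\zeta Y_i\\ \bar\zeta Y_i^*&|Y_i|\end{pmatrix}\succeq0 .$$
Applied block by block, $\mathcal T$ forms nonnegative combinations of congruences, so it preserves positive semidefiniteness. Therefore
$$0\le\langle M(\zeta),\mathcal TM(1)\rangle=\langle|Y^*|,\mathcal T|Y^*|\rangle+\langle|Y|,\mathcal T|Y|\rangle+2\operatorname{Re}\big(\bar\zeta\langle Y,\mathcal TY\rangle\big).$$
The first two terms are real, and each is at most $\beta\|Y\|_\pi^2$ by (14). Choosing $\zeta$ to minimize the last term gives
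$$|\langle Y,\mathcal TY\rangle|\le\beta\|Y\|_\pi^2 .$$

Thus the numerical radius $w(\mathcal T)$ is at most $\beta$. For operators on a complex Hilbert space, Berger's power inequality states that $w(\mathcal T^r)\le w(\mathcal T)^r$ [15], and the operator norm is at most twice the numerical radius. Hence $\|\mathcal T^{k-1}\|\le2\beta^{k-1}$. The first claim follows from (13), because $\|I\|_\pi=\sqrt n$ and $\|Z_i\|\le\|Z\|_\pi/\sqrt{\pi_i}$ for every field $Z$.

Now let $P$ be reversible. A maximizer $v$ in (8) satisfies $Pv=\beta B^{-1}v$, so the field $\psi=B^{-1}v$ satisfies $PB\psi=\beta\psi$. Normalize it and choose $i$ so that $\|\psi_i\|=\max_j\|\psi_j\|=1$. Then
$$\beta^k=\psi_i^T\big((PB)^k\psi\big)_i=\mathbb E_i\big[(\Phi_k\psi_i)^T\psi_{s(k)}\big]\le\mathbb E_i\|\Phi_k\psi_i\| .$$
This proves the second claim with $u=\psi_i$. ∎

### B. Proof of Lemma 2

We may assume that $P=\widetilde P$. Put $K=HH^T$ and $r_i=1/\eta_i-\|H_i\|^2>0$. Then $B_i^{-1}=I+H_i^TH_i/r_i$, and
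$$F(v):=\langle v,B^{-1}v\rangle-\langle v,Pv\rangle=\mathcal D(v)+\sum_i\frac{\pi_i}{r_i}(H_iv_i)^2 .$$
If $F(v)=0$, then $v$ is a constant field in the kernel of $H$, so $v=0$. Consequently $\beta<1$ and
$$\frac\beta{1-\beta}=\max_{v\ne0}\frac{\langle v,Pv\rangle}{F(v)} . \tag{15}$$
Expansion in the eigenvectors of $P$ gives
$$\|\bar v\|^2-\tfrac12\mathcal D(v)\le\langle v,Pv\rangle\le\|\bar v\|^2+\tau\mathcal D(v). \tag{16}$$
The identity $\Gamma_{ij}=G_{ij}+1-\delta_{ij}/\pi_i$ gives
$$S-K=\operatorname{diag}(r_i/\pi_i)+G\circ K\succ0 . \tag{17}$$

For $c\in\mathbb R^N$, define the field $w^c$ by $w^c_i=\sum_jG_{ij}c_jH_j^T$. It has mean zero, and by (4),
$$\mathcal D(v,w^c)=\sum_jc_jH_j(v_j-\bar v),\qquad \mathcal D(w^c)=c^T(G\circ K)c,\qquad H_iw_i^c=\big((G\circ K)c\big)_i . \tag{18}$$

*Lower bound.* Let $u$ be a unit eigenvector of $H^TS^{-1}H$ with eigenvalue $1/\Theta$, and put $c=\Theta S^{-1}Hu$. Then
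$$H^Tc=u,\qquad (S-K)c=(\Theta-1)Hu .$$
In particular, $\Theta-1=c^T(S-K)c>0$.

Consider the field $v_i=(\Theta-1)u-w_i^c$. By (17) and (18), $H_iv_i=r_ic_i/\pi_i$, and hence
$$F(v)=c^T(S-K)c=\Theta-1 .$$
Since $\bar v=(\Theta-1)u$ and $\mathcal D(v)\le F(v)$, relations (15) and (16) give $\beta/(1-\beta)\ge\Theta-\frac32$. Adding one proves the lower bound.

*Upper bound.* Given any field $v$, put $c=S^{-1}H(H^TS^{-1}H)^{-1}\bar v$. Then
$$H^Tc=\bar v,\qquad c^T(S-K)c\le(\Theta-1)\|\bar v\|^2 .$$
By (18), the Cauchy–Schwarz inequality and (17),
$$\|\bar v\|^2=\sum_jc_jH_jv_j-\mathcal D(v,w^c)\le F(v)^{1/2}\big(c^T(S-K)c\big)^{1/2}.$$
Thus $\|\bar v\|^2\le(\Theta-1)F(v)$. Relations (15) and (16) now give $\beta/(1-\beta)\le\Theta-1+\tau$. Adding one completes the proof. ∎

## References

[1] K. You, R. Tempo and L. Qiu, "Distributed algorithms for computation of centrality measures in complex networks," arXiv:1507.01694.

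[2] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, vol. 15, 2009.

[3] R. M. Gower and P. Richtárik, "Randomized iterative methods for linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

[4] L. Dai and N. M. Freris, "Fully distributed PageRank computation with exponential convergence," arXiv:1705.09927.

[5] A. Suzuki and H. Ishii, "Efficient PageRank computation via distributed algorithms with web clustering," arXiv:1907.09979.

[6] K. Avrachenkov, P. Brown and N. Litvak, "Red light green light method for solving large Markov chains," arXiv:2008.02710.

[7] T. Sun, Y. Sun, Y. Xu and W. Yin, "Markov chain block coordinate descent," arXiv:1811.08990.

[8] M. Even, "Stochastic gradient descent under Markovian sampling schemes," *Proc. ICML*, 2023, arXiv:2302.14428.

[9] F. Zhu, R. W. Heath Jr. and A. Mitra, "A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms," arXiv:2602.05304.

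[10] Y. Peng, "Hitting-time bounds for asynchronous Q-learning," arXiv:2610.13901.

[11] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

[12] D. Aldous and M. Brown, "Inequalities for rare events in time-reversible Markov chains I," in *Stochastic Inequalities*, IMS Lecture Notes, vol. 22, 1992.

[13] O. L. V. Costa, M. D. Fragoso and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[14] Y. Nonaka, H. Ono, K. Sadakane and M. Yamashita, "The hitting and cover times of Metropolis walks," *Theoret. Comput. Sci.*, vol. 411, 2010.

[15] C. Pearcy, "An elementary proof of the power inequality for the numerical radius," *Michigan Math. J.*, vol. 13, 1966.
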